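\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}

\title{Regularization by minimum residual methods with limited memory\\ and corners of the field of values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when minimum residual iterations that discard old search directions regularize an ill-posed equation under the discrepancy principle. Suppose that the field of values of the operator lies in a sector with vertex zero and opening less than $\pi$. We prove that restarted GMRES then has the optimal order of accuracy under every H\"older source condition, with constants independent of the restart lengths. The same rates hold for minimization over a bounded window of consecutive residuals, also with varying and inexact shifted solves as preconditioners. For GMRES with any fixed restart length, the sector condition is sharp: every other closed convex set that contains zero and has interior points contains the field of values of a compact normal operator for which regularization fails. Finally, we treat the two-step two-dimensional minimum residual (TSTMR) method of Beik, Benzi and Najafi-Kalyani. It is not a regularization method in general. On their augmented least-squares system with data $g$, however, it is order optimal for every bounded operator when started from $[g;0]$, with exact inner solves or with a bounded number of inner conjugate gradient steps.
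\end{abstract}

\section{Introduction}

Let $A\ne0$ be a bounded operator on a complex Hilbert space; real problems are complexified. We want to recover a vector $x^\dagger$, orthogonal to the null space $\mathcal N(A)$, from the equation
\begin{equation}\label{main}
Ax=b,\qquad b=Ax^\dagger+e,\qquad \|e\|\le\delta ,
\end{equation}
where the noise level $\delta>0$ is known. The operator need not be self-adjoint or injective, and its range need not be closed. Matrices are included, and for them the aim is an error bound that does not deteriorate with the dimension or the condition number.

Iterations for \eqref{main} start from zero and are stopped by the \emph{discrepancy principle}, that is, at the first iterate $x_*$ with
\begin{equation}\label{dp}
\|b-Ax_*\|\le\tau\delta ,
\end{equation}
where $\tau>1$ is fixed. An iteration is a \emph{regularization method} for $A$ if it always stops and if, for every $x^\dagger$, the supremum of $\|x_*-x^\dagger\|$ over $\|e\|\le\delta$ tends to zero with $\delta$. It is \emph{order optimal} if, for every $\mu>0$,
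\begin{equation}\label{rate}
\|x_*-x^\dagger\|\le C_\mu\|w\|^{1/(\mu+1)}\delta^{\mu/(\mu+1)}\qquad\text{whenever } x^\dagger=A^\mu w .
\end{equation}
No method has a better exponent, even on positive self-adjoint operators \cite{EHN}.

Our inner product is linear in its second argument, and $[x;y]$ denotes a block column vector. The field of values of $A$ is $\mathcal F(A)=\{\ip{v}{Av}:\|v\|=1\}$. We call $A$ \emph{sectorial} if
\begin{equation}\label{sector}
\mathcal F(A)\subset\Sigma_\theta:=\{0\}\cup\{\lambda:|\arg\lambda|\le\theta\}\qquad\text{for some }0\le\theta<\pi/2 .
\end{equation}
Abel operators of order less than one are sectorial, and so are the solution operators of coercive convection-diffusion problems. We write $\mathcal K_\ell(A,r)=\spn\{r,Ar,\dots,A^{\ell-1}r\}$ and $R_a=(I+aA)^{-1}$.

Our starting point is the TSTMR method of Beik, Benzi and Najafi-Kalyani \cite{BBN}. Given splittings $A=\tilde M-\tilde N=\hat M-\hat N$, it minimizes the residual norm in each of the half steps
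\begin{equation}\label{tstmr}
\begin{aligned}
x^{(k+\frac12)}&\in x^{(k)}+\spn\{\tilde M^{-1}r^{(k)},\ \tilde M^{-1}r^{(k-1)}\},\\
x^{(k+1)}&\in x^{(k+\frac12)}+\spn\{\hat M^{-1}r^{(k+\frac12)},\ \hat M^{-1}r^{(k-\frac12)}\}.
\end{aligned}
\end{equation}
Here $r^{(j)}=b-Ax^{(j)}$, and the second direction is omitted for $k=0$. The method needs little memory, and it converges for nonsingular matrices if $0\notin\mathcal F(A\tilde M^{-1})\cap\mathcal F(A\hat M^{-1})$. Like the classical bounds for restarted and truncated methods \cite{EES}, this analysis rests on the distance from zero to a field of values. For ill-posed problems that distance vanishes. Nevertheless, the experiments in \cite[Sect.~4.3]{BBN} indicate that TSTMR regularizes an augmented least-squares system. No proof is given there, and inexact inner solves and singular systems are listed as open topics.

Regularization theory for residual minimization is mostly a theory of self-adjoint operators, including $A^*A$. Order optimality of conjugate gradient type methods is due to Nemirovskii \cite{Nem}; see Hanke \cite{Hanke}. Steepest descent is treated in \cite{GG}, and rational Krylov methods in the recent paper of Kindermann \cite{Kin}. For sectorial operators, Plato \cite{Plato} analyzed the discrepancy principle for linear methods, whose coefficients do not depend on the data. For GMRES without restarts, Calvetti, Lewis and Reichel \cite{CLR} proved the regularization property under the assumption that the iteration terminates for exact data. Examples in which GMRES performs badly are discussed in \cite{GNNR}. We know of no regularization theorem for restarted or truncated minimum residual methods on non-self-adjoint operators. These methods are nonlinear in the data, and they lack the global minimizing property on which the arguments of \cite{Hanke,Nem} depend.

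We prove the following.
\begin{enumerate}
\item For sectorial $A$, restarted GMRES is an order optimal regularization method, whatever the restart lengths. So is minimization over a bounded window of consecutive residuals. In the latter case the residuals may be preconditioned by suitable functions of $A$ that change from step to step, such as inexact shifted solves (Theorem~\ref{thm:main}).
\item Let $\Omega\ni0$ be closed and convex with nonempty interior, and fix a restart length $\ell$. Then GMRES$(\ell)$ is a regularization method for all $A$ with $\mathcal F(A)\subset\Omega$ if and only if $\Omega$ has a corner at zero (Theorem~\ref{thm:iff}).
\item The augmented TSTMR iteration of \cite[Sect.~4.3]{BBN}, started from $[g;0]$, is an order optimal regularization method for every bounded operator. The inner systems may be solved exactly or by a bounded number of conjugate gradient (CG) steps (Theorem~\ref{thm:ls}). The general scheme \eqref{tstmr}, in contrast, can fail for a positive diagonal operator (Example~\ref{ex}).
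\end{enumerate}

As in \cite{Hanke,Nem}, we attach to each iterate a number that acts as a reciprocal regularization parameter; here it is the accumulated step length. We show that each increase of this number is paid for by a proportional relative decrease of the residual. A cutoff that decays faster than every exponential in the sector then turns this local statement into a global one.

Sect.~\ref{sec2} defines the methods and proves the error bound. Sect.~\ref{sec3} treats the augmented system. The counterexamples are in Sect.~\ref{sec4}, and Sect.~\ref{sec5} states what remains open.

\section{Limited-memory methods and their convergence analysis}\label{sec2}

In this section $A$ satisfies \eqref{sector}. Put $\Sigma=\{\lambda\in\Sigma_\theta:|\lambda|\le\|A\|\}$, $|v|_A=(\re\ip{v}{Av})^{1/2}$ and $c_\theta=1+\tan\theta$. The Cauchy--Schwarz inequality for sectorial forms \cite[Sect.~VI.1.2]{Kato} and its special case $u=Av$ give
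\begin{equation}\label{cs}
|\ip{u}{Av}|\le c_\theta|u|_A|v|_A,\qquad \|Av\|^2\le c_\theta^2\|A\|\,|v|_A^2 .
\end{equation}
In particular, $\mathcal N(A)=\mathcal N(A^*)=\{v:|v|_A=0\}$. For $a,a'>0$ we have
\begin{equation}\label{res}
\|R_a\|\le1,\qquad\|aAR_a\|\le1,\qquad \|R_aR_{a'}^{-1}\|\le\max\{1,a'/a\}.
\end{equation}
The first two bounds follow from $\|v+aAv\|^2\ge\|v\|^2+\|aAv\|^2$. The third follows from
\[
R_aR_{a'}^{-1}=(1-a'/a)R_a+(a'/a)I=I+(a'/a-1)aAR_a .
\]
We also use the theorem of Crouzeix and Palencia \cite{CP}, which implies
\begin{equation}\label{cp}
\|h(A)\|\le(1+\sqrt2)\max_\Sigma|h|\qquad\text{for $h$ holomorphic near }\Sigma .
\end{equation}

We consider two families of methods. In both, $x_0=0$ and $r_k=b-Ax_k$.

\medskip\noindent\textbf{Restarted GMRES.} The iterate $x_{k+1}$ minimizes the residual norm over $x_k+\mathcal K_{\ell_k}(A,r_k)$. The lengths $\ell_k\ge1$ are arbitrary and may depend on the data. A cycle counts as $\ell_k$ steps. The criterion \eqref{dp} is tested after every step, so the last cycle may be cut short. GMRES$(\ell)$ is the case of constant length $\ell$.

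\medskip\noindent\textbf{Window methods.} The iterate
\[
x_{k+1}=x_k+\sum_{j\in J_k}c_{kj}z_j,\qquad J_k=\{j_k,j_k+1,\dots,k\},
\]
minimizes the residual norm over the coefficients $c_{kj}$. Here $0=j_0\le j_1\le\cdots$ and $1\le|J_k|\le s$. The directions are $z_j=\psi_j(A)r_j$, where $\psi_j$ is holomorphic near $\Sigma$ and may depend on the data. We require that, for a fixed $\kappa\ge1$,
\begin{equation}\label{adm}
\max_\Sigma|\psi_j|\le\kappa,\qquad |z_j|_A\le\kappa|r_j|_A,\qquad |r_j|_A^2\le\kappa|\ip{r_j}{Az_j}| .
\end{equation}

The choice $z_j=r_j$ satisfies \eqref{adm} with $\kappa=1$. The next proposition shows that shifted solves are allowed too.

\begin{prop}\label{prop:shift}
Let $\gamma>0$. Let $z$ be the solution of $(A+\gamma I)z=\gamma r$, or its Galerkin approximation in $\mathcal K_i(A,r)$ with $1\le i\le\nu$. Then $z=\psi(A)r$ satisfies \eqref{adm}, with $\kappa$ depending only on $\theta$, $\|A\|/\gamma$ and $\nu$.
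\end{prop}

\begin{proof}
Let $B$ be $A$ in the first case, and the compression of $A$ to $\mathcal K_i(A,r)$ in the second. Then $r=z+Bz/\gamma$, so
\[
\re\ip{r}{Az}=|z|_A^2+\|Bz\|^2/\gamma .
\]
With \eqref{cs} this gives $|z|_A\le c_\theta|r|_A$. Moreover,
\[
|r|_A^2\le\big(|z|_A+\|A\|^{1/2}\|Bz\|/\gamma\big)^2\le(1+\|A\|/\gamma)\re\ip{r}{Az}.
\]
In the first case $\psi(\lambda)=\gamma/(\gamma+\lambda)$ is bounded by one on $\Sigma$. In the second, let $\zeta_j\in\Sigma$ be the eigenvalues of $B$. By the Cayley--Hamilton theorem, $z=\psi(B)r=\psi(A)r$ for the polynomial
\[
\psi(\lambda)=\frac{\gamma}{\gamma+\lambda}\Big(1-\prod_j\frac{\zeta_j-\lambda}{\zeta_j+\gamma}\Big).
\]
Its modulus on $\Sigma$ is at most $1+(1+\|A\|/\gamma)^\nu$.
\end{proof}

We need the familiar description of the GMRES polynomial by harmonic Ritz values \cite{Freund}, in a form that allows singular operators. Its proof uses only $\mathcal N(A)=\mathcal N(A^*)$.

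\begin{prop}\label{prop:ritz}
Let $r=r^0,r^1,\dots,r^\ell$ be the residuals of one GMRES cycle, and suppose that $Ar^{\ell-1}\ne0$. Then $q\mapsto Aq(A)r$ is injective on the polynomials of degree less than $\ell$. Define an operator $G$ on $U=A\mathcal K_\ell(A,r)$ by letting $GAv$ be the orthogonal projection of $v\in\mathcal K_\ell(A,r)$ onto $U$. Then
\begin{equation}\label{G}
v=GAv+q(0)r^\ell,\qquad \ip{Av}{GAv}=\ip{Av}{v}\qquad (v=q(A)r,\ \deg q<\ell),
\end{equation}
and $r^\ell=p(A)r$ with $p(\lambda)=\det(I-\lambda G)$.
\end{prop}

\begin{proof}
Suppose that $Aq(A)r=0$ with $q\ne0$. Since $A$ is injective on its range, we may cancel powers of $\lambda$ and assume $q(0)=1$. Then $q(A)r$ is a residual orthogonal to the range of $A$. It is therefore the smallest of all residuals and equals $r^{\ell-1}$, which contradicts $Ar^{\ell-1}\neq0$.

Write $r^\ell=p(A)r$ with $p(0)=1$ and $\deg p\le\ell$. We have $r^\ell\perp U$ and $v-q(0)r^\ell\in U$, which proves \eqref{G}. In particular, $GAr=(I-p(A))r$ and $GA^ir=A^{i-1}r$ for $2\le i\le\ell$. Thus $G$ is a companion matrix in the basis $Ar,\dots,A^\ell r$, and $\det(I-\lambda G)=p(\lambda)$.
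\end{proof}

A \emph{run} is a finite number of steps in which no residual, except possibly the last, lies in $\mathcal N(A)$. Along a run the iterates are uniquely defined. For GMRES this is Proposition~\ref{prop:ritz}. For a window method, the minimization that produced $r_i$ gives
\begin{equation}\label{tri}
\ip{r_i}{Az_j}=0\qquad(i,j\in J_k,\ j<i),
\end{equation}
because $j\in J_{i-1}$. Since $\ip{r_j}{Az_j}\ne0$ by \eqref{adm}, the vectors $Az_j$, $j\in J_k$, are linearly independent.

Fix a run. We define the \emph{accumulated step length} by $\Lambda_0=0$ and
\[
\Lambda_{k+1}-\Lambda_k=\sum_{i=1}^{\ell_k}|\alpha_i|\quad\text{(restarted GMRES)},\qquad
\Lambda_{k+1}-\Lambda_k=\kappa\sum_{j\in J_k}|c_{kj}|\quad\text{(window methods)},
\]
where the $\alpha_i$ are the eigenvalues of the operator $G$ of the cycle. We can write $x_k=Q_k(A)b$ and $r_k=P_k(A)b$ with $P_k(\lambda)=1-\lambda Q_k(\lambda)$. For window methods, $Q_{k+1}=Q_k+\sum_jc_{kj}\psi_jP_j$. A GMRES cycle is a succession of updates $Q\mapsto Q+\alpha_iP$. In both cases induction gives
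\begin{equation}\label{growth}
|P_k(\lambda)|\le\exp(\Lambda_k|\lambda|),\qquad |Q_k(\lambda)|\le\Lambda_k\exp(\Lambda_k|\lambda|)\qquad(\lambda\in\Sigma).
\end{equation}

To treat both families at once, put $J_k=\{k\}$ and $s=\kappa=1$ for restarted GMRES. Let $\rho_k=\|r_k\|$, and let $\hat\rho_k$ be the residual norm one step before $x_{k+1}$. Thus $\hat\rho_k=\rho_k$ for a window method, and $\hat\rho_k=\|r^{\ell_k-1}\|$ for a GMRES cycle. In both cases $\rho_{k+1}\le\hat\rho_k\le\rho_k$. Put
\[
d_k=1-\rho_{k+1}/\rho_k,\qquad D_k=\sum_{j\in J_k}d_j .
\]
Since $r_{k+1}\perp r_k-r_{k+1}$, we have $\|r_k-r_{k+1}\|^2\le2d_k\rho_k^2$. Also, for every $\sigma>0$,
\begin{equation}\label{dyadic}
\sum_{k:\ \sigma\le\hat\rho_k\le2\sigma}D_k\le s(s+2).
\end{equation}
Indeed, these indices form an interval $[k_1,k_2]$. Only the $d_j$ with $k_1-s<j\le k_2$ occur in the sum, each at most $s$ times. Those with $k_1<j<k_2$ add up to at most $\log2$, because $d_j\le\log(\rho_j/\rho_{j+1})$. There are at most $s+1$ others, and each is at most one.

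Constants in this section depend only on $\theta$, $s$, $\kappa$ and on the parameters $n$, $\xi$, $m$, $\tau$ of the statement at hand. They never depend on $A$, on the data, or on the restart lengths. The first main estimate bounds a step by the progress that it makes.

\begin{prop}\label{prop:step}
The number of steps that lead to $x_k$ is at most $C\|A\|\Lambda_k$. Moreover, let $n\ge1$ be an integer, $0<\xi<1$ and $a>0$. If $\|R_a^nr_j\|\le\xi\hat\rho_k$ for all $j\in J_k$, then
\begin{equation}\label{step}
\Lambda_{k+1}-\Lambda_k\le C\,a\,D_k .
\end{equation}
\end{prop}

\begin{proof}
For a GMRES cycle, \eqref{G} and \eqref{cs} give $\sum_i|\alpha_i|\ge\re\tr G\ge\ell_k/(c_\theta^2\|A\|)$. For a window method, \eqref{tri} and comparison with the best step along $z_k$ give
\[
c_{kk}\ip{r_k}{Az_k}=\|r_k-r_{k+1}\|^2\ge|\ip{r_k}{Az_k}|^2/\|Az_k\|^2 .
\]
Hence $|c_{kk}|\ge1/(\kappa^3c_\theta^2\|A\|)$ by \eqref{adm} and \eqref{cs}. This proves the first assertion.

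For the second, put $w_j=a(R_a+\dots+R_a^n)r_j$ for $j\in J_k$. Then $Aw_j=r_j-R_a^nr_j$ and $\|w_j\|\le na\rho_j$. Consequently,
\begin{equation}\label{w}
\|Aw_j\|\le2\rho_j,\qquad |w_j|_A^2\le2na\rho_j^2,\qquad|\ip{r_j}{Aw_j}|\ge(1-\xi)\rho_j^2 .
\end{equation}

\emph{Window methods.} From \eqref{w} and \eqref{cs} we get $\rho_j\le C\sqrt a\,|r_j|_A$ for $j\in J_k$. For $i\in J_k$, relation \eqref{tri} yields
\[
\sum_{j\ge i}c_{kj}\ip{r_i}{Az_j}=\ip{r_i}{r_k-r_{k+1}}=\ip{r_i-r_{k+1}}{r_k-r_{k+1}} .
\]
The vector $r_i-r_{k+1}$ is a sum of at most $s$ consecutive differences, so the right-hand side has modulus at most $2sD_k\rho_i\rho_k$. Using \eqref{adm} and \eqref{cs}, and dividing by $|r_i|_A$, we obtain
\[
|c_{ki}|\,|r_i|_A\le C\sqrt a\,D_k\rho_k+C\sum_{j>i}|c_{kj}|\,|r_j|_A .
\]
Back substitution gives $|c_{ki}|\,|r_i|_A\le C\sqrt a\,D_k\rho_k$ for all $i\in J_k$. Since $\rho_k\le\rho_i\le C\sqrt a\,|r_i|_A$, it follows that $|c_{ki}|\le CaD_k$.

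\emph{Restarted GMRES.} Let $G$ and $p$ belong to the cycle, and put $t=\re\tr G>0$. By \eqref{G}, $\mathcal F(G)\subset\Sigma_\theta$. Hence $\sum_i|\alpha_i|\le t/\cos\theta$. The Hermitian part of $G$ is positive semidefinite with norm at most $t$, so $\|G\|\le c_\theta t$. We must show that $t\le Cad_k$.

We first show that $t\le Ca$. Write
\[
\prod_{j=1}^n\frac1{1+ja\lambda}=\sum_{j=1}^n\frac{\omega_j}{1+ja\lambda},\qquad
\pi(\lambda)=\sum_{j=1}^n\omega_j\,\frac{1-p(\lambda)/p(-1/(ja))}{1+ja\lambda}.
\]
The $\omega_j$ depend only on $n$ and add up to one. As in the analysis of shifted GMRES in \cite{FG}, we use the growth of $p$ along the negative axis:
\[
|p(-1/(ja))|\ge\prod_i\Big(1+\frac{\re\alpha_i}{ja}\Big)\ge1+\frac t{na}.
\]
Put $\beta=(1+t/(na))^{-1}\sum_j|\omega_j|$. The function $\pi$ is a polynomial of degree less than $\ell_k$, and $|\pi(0)|\ge1-\beta$. The minimality of $\hat\rho_k$ and \eqref{res} give
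\[
(1-\beta)\hat\rho_k\le\|\pi(A)r_k\|\le\|R_aR_{2a}\cdots R_{na}r_k\|+\beta\rho_{k+1}\le(\xi+\beta)\hat\rho_k .
\]
Thus $\beta\ge(1-\xi)/2$, and so $t\le Ca$.

It remains to treat small $d_k$. Let $y=x_{k+1}-x_k=q(A)r_k$, where $q(0)=-p'(0)=\tr G$. We have $\|Ay\|^2\le2d_k\rho_k^2$, and \eqref{G} gives
\[
|y|_A^2\le2td_k\rho_k^2,\qquad y=(\tr G)\,r_k+(G-(\tr G)I)Ay .
\]
The last term has norm at most $C|\tr G|\sqrt{d_k}\,\rho_k$. By \eqref{w} and \eqref{cs},
\[
|\tr G|\,\big(1-\xi-C\sqrt{d_k}\big)\rho_k^2\le|\ip{y}{Aw_k}|\le C\sqrt{atd_k}\,\rho_k^2 .
\]
Since $t\le|\tr G|$, this gives $t\le Cad_k$ whenever $d_k$ is below a suitable positive constant. For larger $d_k$ the same bound follows from $t\le Ca$.
\end{proof}

To use \eqref{step} repeatedly, we must know that $R_a^nr_k$ stays small along the run. For this we introduce the entire function
\[
\phi_n(\lambda)=1-\Big(1-\frac1{\Gamma(1+\lambda)}\Big)^n .
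\]
Stirling's formula gives $\log|\Gamma(1+\lambda)|\ge\cos\theta\,|\lambda|\log|\lambda|-O(|\lambda|)$ as $\lambda\to\infty$ in $\Sigma_\theta$. Hence, on $\Sigma_\theta$,
\begin{equation}\label{cut}
|1-\phi_n(\lambda)|\le C\min\{1,|\lambda|\}^n,\qquad|\phi_n(\lambda)|\le C_L\exp(-L|\lambda|)\quad\text{for every }L>0 .
\end{equation}
Apply \eqref{cp} to $(1-\phi_n(u\lambda))/(u\lambda)^n$, and then use \eqref{res}. For $u,a>0$ this gives $\|(I-\phi_n(uA))R_a^n\|\le C(u/a)^n$. Therefore
\begin{equation}\label{split}
\|R_a^nr_k\|\le\|\phi_n(uA)P_k(A)R_a^nb\|+C(u/a)^n\rho_k .
\end{equation}

The following proposition replaces the global minimizing property. It holds for every right-hand side $b$.

\begin{prop}\label{prop:key}
For every integer $n\ge1$ and along every run,
\begin{align}
\hat\rho_k&\le C\,\|R_{\Lambda_{k+1}}^nb\|,\label{key1}\\
\|R_a^{n+1}r_k\|&\le(1+C\Lambda_k/a)\,\|R_a^nb\|\qquad(a\ge\Lambda_k,\ a>0).\label{key2}
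\end{align}
\end{prop}

\begin{proof}
Fix $a>0$ and put $\omega=\|R_a^nb\|>0$. Let $K\ge1$ be a constant to be chosen, and suppose that $\hat\rho_k\ge2K\omega$. For $i\le k$ put
\[
a_i=a\,(2K\omega/\hat\rho_i)^{1/n}\le a .
\]
We prove by induction that $\|R_a^nr_j\|\le K\omega$ for $j\le k+1$. This is true for $j=0$. Assume it for all $j\le i$, where $i\le k$. By \eqref{res},
\[
\|R_{a_h}^nr_j\|\le(a/a_h)^nK\omega=\hat\rho_h/2\qquad(j\le h\le i).
\]
So Proposition~\ref{prop:step} applies with $\xi=1/2$ to each of the indices $h\le i$. Group them according to the conditions $2^l\le\hat\rho_h/\hat\rho_i<2^{l+1}$. By \eqref{dyadic},
\begin{equation}\label{time}
\Lambda_{i+1}\le C\sum_{h\le i}a_hD_h\le Ca_i\,s(s+2)\sum_{l\ge0}2^{-l/n}\le C_1a_i ,
\end{equation}
where $C_1\ge1$ does not depend on $K$. Now use \eqref{split} with $u=\Lambda_{i+1}/L$. By \eqref{growth}, \eqref{cut} and \eqref{cp},
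\[
\|R_a^nr_{i+1}\|\le3C_L\,\omega+C\Big(\frac{C_1a_i}{La}\Big)^n\hat\rho_i=3C_L\,\omega+2C(C_1/L)^nK\omega ,
\]
with $C$ independent of $L$ and $K$. Choose $L$ so that $2C(C_1/L)^n\le1/2$, and then put $K=\max\{1,6C_L\}$. This completes the induction.

By \eqref{time}, we have shown that $\hat\rho_k\ge2K\|R_a^nb\|$ implies $\Lambda_{k+1}\le C_1a$. For $a=\Lambda_{k+1}/(2C_1)$ the conclusion is false. For this $a$, therefore,
\[
\hat\rho_k<2K\|R_a^nb\|\le2K(2C_1)^n\|R_{\Lambda_{k+1}}^nb\| ,
\]
which is \eqref{key1}.

Inequality \eqref{key2} is clear for $k=0$. For $k\ge1$, use \eqref{split} with exponent $n+1$ and $u=\Lambda_k$. We have $\phi_{n+1}(u\lambda)P_k(\lambda)=1+\lambda h(\lambda)$, where
\[
h(\lambda)=\frac{\phi_{n+1}(u\lambda)-1}{\lambda}-\phi_{n+1}(u\lambda)Q_k(\lambda)
\]
is bounded by $C\Lambda_k$ on $\Sigma$. By \eqref{cp} and \eqref{res}, the first term in \eqref{split} is at most $(1+C\Lambda_k/a)\|R_a^nb\|$. By \eqref{key1} and \eqref{res}, $\rho_k\le\hat\rho_{k-1}\le C(a/\Lambda_k)^n\|R_a^nb\|$. So the second term is at most $C(\Lambda_k/a)\|R_a^nb\|$.
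\end{proof}

We can now bound the error. The quantity $\mathcal E_m$ below is, up to a factor $m$, the standard error bound for $m$ times iterated Lavrentiev regularization with the best parameter for the given $x^\dagger$.

\begin{thm}\label{thm:main}
Let $A$ satisfy \eqref{sector}, let $\tau>1$, and let $m\ge1$ be an integer. Put
\[
\mathcal E_m=\inf_{a>0}\big(\|R_a^mx^\dagger\|+a\delta\big).
\]
Apply to \eqref{main} either restarted GMRES, with any restart lengths, or a window method satisfying \eqref{adm}. Then the discrepancy principle stops the iteration after at most $C\|A\|\mathcal E_m/\delta$ steps, and
\[
\|x_*-x^\dagger\|\le C\,\mathcal E_m .
\]
The constant depends only on $\theta$, $\tau$, $m$, and for window methods also on $s$, $\kappa$. In particular, these methods are order optimal regularization methods.
\end{thm}

\begin{proof}
If $x^\dagger=0$, the iteration stops at $x_0=0$. Let $x^\dagger\ne0$. By \eqref{res}, the continuous function $a\mapsto\|R_a^mx^\dagger\|$ is nonincreasing. So there is $a_*>0$ with $\|R_{a_*}^mx^\dagger\|=a_*\delta$, and $a_*\delta\le\mathcal E_m$. With $n=m+1$,
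\begin{equation}\label{data}
\|R_a^nb\|\le\delta+a^{-1}\|R_a^mx^\dagger\|\le(1+a_*/a)\,\delta\qquad(a\ge a_*).
\end{equation}

Consider finitely many steps in which every residual before the last has norm greater than $\tau\delta$. These steps form a run. Indeed, a residual in $\mathcal N(A)$ is the orthogonal projection of $e$ onto $\mathcal N(A)$, and so has norm at most $\delta$. Put $\Lambda_k'=\max\{a_*,\Lambda_k\}$. We claim that $\Lambda_k'\le Ca_*$ throughout the run.

Only indices $k$ with $\Lambda_{k+1}>a_*$ need attention. For these, \eqref{key1} and \eqref{data} give
\begin{equation}\label{band}
\tau\delta<\hat\rho_k\le C\delta .
\end{equation}
Let $\xi=(1+1/\tau)/2$ and $a=K\Lambda_k'$. If the constant $K\geq1$ is large enough, then \eqref{key2} and \eqref{data} show that
\[
\|R_a^{n+1}r_j\|\le(1+C/K)(1+1/K)\,\delta\le\xi\tau\delta\le\xi\hat\rho_k\qquad(j\le k).
\]
Proposition~\ref{prop:step} now gives $\Lambda_{k+1}'\le(1+CD_k)\Lambda_k'$. By \eqref{dyadic}, the sum of the $D_k$ over the indices satisfying \eqref{band} is bounded by a constant. This proves the claim.

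By the first assertion of Proposition~\ref{prop:step}, the run has at most $C\|A\|a_*$ steps. Hence the iteration stops within this number of steps, say at $x_*=x_k$. Let $u=\Lambda_k'$. Since $x^\dagger-x_k=P_k(A)x^\dagger-Q_k(A)e$,
\[
x^\dagger-x_k=\phi_1(uA)\big(P_k(A)x^\dagger-Q_k(A)e\big)+(I-\phi_1(uA))(x^\dagger-x_k).
\]
On $\Sigma$, the functions
\[
\phi_1(u\lambda)P_k(\lambda)(1+u\lambda)^m,\qquad \phi_1(u\lambda)Q_k(\lambda)/u,\qquad(1-\phi_1(u\lambda))/(u\lambda)
\]
are bounded by a constant, by \eqref{growth} and \eqref{cut}. Also $\|A(x^\dagger-x_k)\|\le(\tau+1)\delta$. Thus \eqref{cp} yields
\[
\|x^\dagger-x_k\|\le C\big(\|R_u^mx^\dagger\|+u\delta\big)\le Ca_*\delta\le C\mathcal E_m .
\]

Finally, $x^\dagger$ lies in the closure of the range of $A$. So $R_ax^\dagger\to0$ as $a\to\infty$ by \eqref{res}, and $\mathcal E_m\to0$ as $\delta\to0$. If $x^\dagger=A^\mu w$, choose $m\ge\mu$ and use the standard bound $\|R_a^mA^\mu\|\le C_\mu a^{-\mu}$ (see \cite{Plato}). Minimizing over $a$ gives \eqref{rate}.
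\end{proof}

\begin{rem}\label{rem:two}
Take $s=2$, and alternate between $z_j=r_j$ and an exact or inexact solve with $A+\gamma I$ as in Proposition~\ref{prop:shift}. This is a two-step method with a two-dimensional minimization in each half step. It differs from \eqref{tstmr} only in that it keeps the direction from the preceding \emph{half} step. By Theorem~\ref{thm:main} it is order optimal for every sectorial operator. Example~\ref{ex} shows that the choice of the stored direction matters.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} also covers singular consistent systems with exact data. The residual norms then decrease strictly until they vanish, and they tend to zero because the iteration stops for every $\delta>0$. An iterate with residual $r\ne0$ is the one selected by \eqref{dp} for $\delta=\|r\|/\tau$, and an iterate with zero residual is selected for all small $\delta$. Hence the iterates converge to the minimum norm solution $x^\dagger$.
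\end{rem}

\section{TSTMR for ill-posed least-squares problems}\label{sec3}

Let $T\ne0$ be any bounded operator between two Hilbert spaces. We want to recover $f^\dagger\perp\mathcal N(T)$ from $g=Tf^\dagger+e$, where $\|e\|\le\delta$.

\subsection{Reduction of the augmented iteration}

In \cite[Sect.~4.3]{BBN}, the scheme \eqref{tstmr} is applied to $K_0[y;f]=[g;0]$ with
\begin{equation}\label{aug}
K_0=\begin{bmatrix}I&T\\-T^*&0\end{bmatrix},\qquad\tilde M=I,\qquad\hat M=\begin{bmatrix}I&T\\-T^*&\gamma I\end{bmatrix},\qquad\gamma>0 .
\end{equation}
The iteration is stopped at the first iterate with $\|g-Tf_*\|\le\tau\delta$. Following \cite[Sect.~4.2]{BBN}, the vector $\hat M^{-1}[b_1;b_2]$ is computed as $[b_1-Tz;z]$, where $z$ solves
\begin{equation}\label{inner}
(T^*T+\gamma I)z=b_2+T^*b_1 .
\end{equation}
We allow \eqref{inner} to be solved exactly, or by at least one and at most $\nu$ CG steps from zero. The number of steps may vary from one solve to the next.

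The operator $K_0$ is not sectorial. However, the unknown $y$ stands for $g-Tf$, so the natural companion of the initial guess $f=0$ is $y=g$. With this start the iteration reduces to one of the methods of Sect.~\ref{sec2}.

\begin{prop}\label{prop:red}
Start TSTMR for \eqref{aug} from $[g;0]$. Then no breakdown occurs before the iteration is stopped. The second components $f_k$ of the full iterates are the iterates of a window method for $A=T^*T$ and $b=T^*g$. Here $\theta=0$, $s=2$, and $\kappa$ depends only on $\|T\|^2/\gamma$ and $\nu$.
\end{prop}

\begin{proof}
Put $r_j=T^*(g-Tf_j)$. We show by induction that the augmented residuals have the form $[0;r_j]$. This is true at the start.

In the first half step, $K_0$ maps each search direction $[0;r_j]$ to $[Tr_j;0]$, which is orthogonal to the current residual. So this half step does not move the iterate. In the second half step the directions are $[-Tz_j;z_j]$, where $z_j$ is the computed solution of $(A+\gamma I)z_j=r_j$. Since $K_0[-Tz_j;z_j]=[0;Az_j]$, the form of the residual is preserved. Moreover, $f_{k+1}$ minimizes $\|b-Af\|$ over $f_k+\spn\{z_k,z_{k-1}\}$, with $z_{-1}=0$. CG is a Galerkin method, so the directions $\gamma z_j$ satisfy \eqref{adm} by Proposition~\ref{prop:shift}.

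If $r_k=0$, then $f_k$ minimizes $\|g-Tf\|$ and meets the stopping criterion. Otherwise $Ar_k\ne0$, since $r_k$ lies in the range of $T^*$. Thus, before the stop, we have a run. By \eqref{tri} and \eqref{adm}, the matrix with entries $\ip{r_i}{Az_j}=\ip{Tr_i}{Tz_j}$, $i,j\in J_k$, is nonsingular. Hence the vectors $Tr_j$, $j\in J_k$, are linearly independent, and so are the $Az_j$. The Gram matrices of both half steps are therefore nonsingular.
\end{proof}

\subsection{Order optimality of TSTMR}

The iteration minimizes $\|T^*(g-Tf)\|$, while the stopping rule tests $\|g-Tf\|$. So Theorem~\ref{thm:main} does not apply directly. We use Proposition~\ref{prop:key} and integrate over the regularization parameter.

\begin{thm}\label{thm:ls}
Let $\tau>1$, let $m\ge1$ be an integer, and put
\[
\mathcal E_m'=\inf_{a>0}\big(\|(I+aT^*T)^{-m}f^\dagger\|+\sqrt a\,\delta\big).
\]
Start TSTMR for \eqref{aug} from $[g;0]$, and solve \eqref{inner} exactly or by between one and $\nu$ CG steps from zero. Then the iteration stops, and
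\[
\|f_*-f^\dagger\|\le C\,\mathcal E_m' ,
\]
where $C$ depends only on $\tau$, $m$, $\nu$ and $\|T\|^2/\gamma$. In particular, this is a regularization method. If $f^\dagger=(T^*T)^\mu w$ with any $\mu>0$, the error is $O(\|w\|^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)})$, which is the optimal order.
\end{thm}

\begin{proof}
We use the notation of Sect.~\ref{sec2} for the window method of Proposition~\ref{prop:red}. Here $\Sigma=[0,\|T\|^2]$. We may assume $f^\dagger\ne0$. Choose $a_*$ with $\|R_{a_*}^mf^\dagger\|=\sqrt{a_*}\,\delta$, so that $\sqrt{a_*}\,\delta\le\mathcal E_m'$. Let $E_t$ be the spectral projector of $TT^*$ for $[0,t]$. For $t\le1/a_*$ we have
\[
\|E_tg\|\le\delta+\sqrt t\,(1+a_*t)^m\|R_{a_*}^mf^\dagger\|\le(1+2^m\sqrt{a_*t}\,)\,\delta .
\]

Suppose that none of $f_0,\dots,f_{N-1}$ meets the stopping criterion and that $\Lambda_N>a_*$. Let $a_*<a<\Lambda_N$, and choose $k<N$ with $\Lambda_k\le a\le\Lambda_{k+1}$. Split $g-Tf_k=P_k(TT^*)g$ with the projector $E_{\varepsilon/a}$, where $0<\varepsilon\le1$. By \eqref{growth},
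\[
\tau\delta<\|g-Tf_k\|\le\exp(\varepsilon)(1+2^m\sqrt\varepsilon\,)\,\delta+\sqrt{a/\varepsilon}\,\|r_k\| .
\]
Fix $\varepsilon$ so that the first term is at most $(1+\tau)\delta/2$. Then \eqref{key1} and \eqref{res} give
\[
\delta^2/a\le C\|r_k\|^2\le C\|R_a^{m+1}T^*g\|^2 .
\]
We integrate this over $a_*<a<\Lambda_N$, using $\int_{a_*}^\infty\lambda(1+a\lambda)^{-2m-2}\,da\le(1+a_*\lambda)^{-2m-1}$ for $\lambda\ge0$. The result is
\[
\delta^2\log\frac{\Lambda_N}{a_*}\le C\|(I+a_*TT^*)^{-m-1/2}g\|^2\le C\big(\delta+a_*^{-1/2}\|R_{a_*}^mf^\dagger\|\big)^2=4C\delta^2 .
\]
Hence $\Lambda_N\le Ca_*$ in every case. By Proposition~\ref{prop:step}, the iteration stops at some $N\le C\|T\|^2a_*$.

Let $u=\max\{a_*,\Lambda_N\}$. Split the error
\[
f^\dagger-f_N=P_N(A)f^\dagger-Q_N(A)T^*e
\]
with the spectral projector of $A$ for $[0,1/u]$. By \eqref{growth}, the part in the range of the projector has norm at most $3\cdot2^m\|R_u^mf^\dagger\|+3\sqrt u\,\delta$. The other part has norm at most $\sqrt u\,\|T(f^\dagger-f_N)\|\le(\tau+1)\sqrt u\,\delta$. Thus $\|f^\dagger-f_N\|\le C\sqrt{a_*}\,\delta\le C\mathcal E_m'$. The remaining assertions follow as in Theorem~\ref{thm:main}. For the optimality of the exponent, see \cite{EHN}.
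\end{proof}

\section{Counterexamples}\label{sec4}

\subsection{Restarted GMRES without a corner}

A convex set $\Omega\ni0$ has a \emph{corner at zero} if a rotation about zero maps it into some $\Sigma_\theta$ with $\theta<\pi/2$. Without a corner, eigenvalues may approach zero tangentially. We show that restarted GMRES then needs so many steps to reduce the corresponding components that the noise is amplified without bound.

Fix $\ell\ge1$. In this subsection $A$ is a diagonal operator with simple eigenvalues. They are closed under complex conjugation and satisfy
\begin{equation}\label{disc}
|\lambda|^2\le\re\lambda .
\end{equation}
Call a vector \emph{balanced} if its components at $\lambda$ and $\bar\lambda$ have equal modulus for every eigenvalue $\lambda$. If $r$ is balanced and $p$ minimizes $\|p(A)r\|$ subject to $p(0)=1$ and $\deg p\le\ell$, then so does the polynomial with conjugate coefficients. By averaging, $p$ can be taken real, and then $p(A)r$ is balanced too.

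\begin{prop}\label{prop:slow}
Let $F$ be a finite set of nonzero eigenvalues, closed under conjugation. Let $u_0$ be a balanced vector supported on $F$ with more than $\ell$ nonzero components. There is a constant $C_0$, depending only on $F$, $u_0$ and $\ell$, with the following property.

Let $0<\eta<1/C_0$. Let $v_0$ be balanced, with $0<\|v_0\|\le1$, and supported on eigenvalues $\lambda\notin F$ with $\re\lambda\le\eta$. Then the residual after $j$ cycles of GMRES$(\ell)$ for $b=u_0+v_0$ satisfies
\[
\|r_j\|\ge(1-C_0\eta)^j\,\|v_0\|\qquad(j\ge0).
\]
\end{prop}

\begin{proof}
Constants in this proof depend only on $F$, $u_0$ and $\ell$. All polynomials have degree at most $\ell$, and $\|p\|_1$ is the sum of the moduli of the coefficients of $p$. For $u\ne0$ supported on $F$, let
\[
\chi(u)=\min_{p(0)=1}\|p(A)u\|/\|u\|,\qquad \chi_*=\chi(u_0)/2>0 .
\]
We use three facts.

(a) For balanced $u$, the minimum is attained by a real polynomial with $\|p\|_1\le C$. If $u$ has at most $\ell$ nonzero components, take its normalized minimal polynomial. Otherwise use Proposition~\ref{prop:ritz}, where $\|G\|\le\max_F|\lambda|^{-1}$.

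(b) There is $c_0>0$ such that $\chi(u)\ge\chi_*$ implies $\|p(A)u\|\ge c_0\|p\|_1\|u\|$ for all $p$. If not, compactness gives unit vectors $u^{(i)}\to u$ with $\chi(u^{(i)})\ge\chi_*$, and $p\ne0$ with $p(A)u=0$. Then $u$ has at most $\ell$ nonzero components, so $q(A)u=0$ for some $q$ with $q(0)=1$. This implies $\chi(u^{(i)})\to0$, a contradiction.

(c) Let $v$ be supported on the eigenvalues that carry $v_0$, and let $p,q$ be real with $p(0)=q(0)=1$. Then
\[
\big|\re\ip{p(A)v}{q(A)v}-\|v\|^2\big|\le\eta\,\|p\|_1\|q\|_1\|v\|^2 .
\]
Indeed, \eqref{disc} gives $|\re(\bar\lambda^h\lambda^i)|\le\eta$ for these eigenvalues whenever $h+i\ge1$.

Write $r_j=u_j+v_j$, where $u_j$ is the part supported on $F$, and let $r_{j+1}=p_j(A)r_j$ with $p_j$ real. Put $\varepsilon_j=\eta\|v_j\|^2/\|u_j\|^2$. Suppose that
\begin{equation}\label{hyp}
\chi(u_j)\ge\chi_*,\qquad\varepsilon_j\le\varepsilon_* ,
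\end{equation}
where $\varepsilon_*\le c_0^2/2$ will be chosen below. Compare $p_j$ with the polynomial $1$. By (b) and (c), $(c_0^2-\varepsilon_j)\|p_j\|_1^2\le1$, so $\|p_j\|_1\le C$. Next compare $p_j$ with $1-\lambda$, and note that $\bar\chi:=\max_F|1-\lambda|<1$ by \eqref{disc}. Together with (c), this gives
\begin{equation}\label{uv}
\chi(u_j)^2\le\frac{\|u_{j+1}\|^2}{\|u_j\|^2}\le\bar\chi^2+C\varepsilon_j,\qquad
\Big|\frac{\|v_{j+1}\|^2}{\|v_j\|^2}-1\Big|\le C\eta .
\end{equation}
Let $q$ be the polynomial from (a) for $u_{j+1}$. The residual $r_{j+1}$ is orthogonal to $(q-p_j)(A)r_j$. By (c) and the normality of $A$,
\[
\|u_{j+1}\|^2-C\varepsilon_j\|u_j\|^2\le|\ip{u_{j+1}}{q(A)u_j}|\le\chi(u_{j+1})\|u_{j+1}\|\,\|u_j\| .
\]
With \eqref{uv} we conclude that
\begin{equation}\label{chi}
\chi(u_{j+1})\ge\chi(u_j)-C\varepsilon_j .
\end{equation}

For small $\varepsilon_*$ and $\eta$, \eqref{uv} implies $1+c\le\varepsilon_{j+1}/\varepsilon_j\le C$, with $c>0$ and $C$ independent of $\varepsilon_*$ and $\eta$. So, as long as \eqref{hyp} holds, the losses in \eqref{chi} add up to at most $C\varepsilon_*$. Fix $\varepsilon_*$ so small that this is at most $\chi_*$. For small $\eta$ we have $\varepsilon_0\le\varepsilon_*$. By induction, \eqref{hyp} then holds for $j=0,\dots,J$, where $J$ is the first index with $\varepsilon_{J+1}>\varepsilon_*$.

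For $j\le J+1$ the assertion follows from \eqref{uv}. Moreover $\varepsilon_J\ge\varepsilon_*/C$, so
\[
\frac{\|r_{J+1}\|^2}{\|r_J\|^2}\ge\frac{\|v_{J+1}\|^2}{(1+\eta/\varepsilon_J)\|v_J\|^2}\ge1-C\eta .
\]
Finally, for a normal operator no cycle is faster than the one before it, as observed by Vecharynski and Langou \cite{VL}:
\[
\|r_{j+1}\|^2=\ip{r_{j+1}}{p_{j+1}(A)r_j}\le\|r_{j+2}\|\,\|r_j\| .
\]
Hence $\|r_{j+1}\|\ge(1-C\eta)\|r_j\|$ for all $j\ge J$. A sufficiently large $C_0$ has the required property.
\end{proof}

\begin{thm}\label{thm:iff}
Let $\Omega\subset\mathbb C$ be closed and convex, with nonempty interior and $0\in\Omega$. Let $\ell\ge1$ and $\tau>1$. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] The set $\Omega$ has a corner at zero.
\item[\rm(ii)] GMRES$(\ell)$ with the discrepancy principle is a regularization method for every bounded $A$ with $\mathcal F(A)\subset\Omega$.
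\end{enumerate}
If {\rm(i)} fails, there are a compact normal $A$ with $\mathcal F(A)\subset\Omega$, a fixed $x^\dagger\perp\mathcal N(A)$, and data with noise levels $\delta_i\to0$, such that for each $i$ the iteration either never stops or stops with error at least $i$.
\end{thm}

\begin{proof}
The iterates do not change when $A$ and $b$ are multiplied by the same number of modulus one. So (i) implies (ii) by Theorem~\ref{thm:main}.

Suppose that (i) fails. The convex cone generated by $\Omega$ has interior points and lies in no sector of opening less than $\pi$. It therefore contains an open half-plane, which we may take to be $\re\lambda>0$. Since $\Omega$ is convex and contains zero, it contains an initial segment of every ray from zero in this half-plane. Consequently there are nonreal pairs $\lambda,\bar\lambda\in\Omega$ that satisfy \eqref{disc} and for which $|\lambda|$ and $\re\lambda/|\lambda|$ are as small as we wish.

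Let $A$ be diagonal. Its eigenvalues are zero, $\ell+1$ distinct points of $\Omega\cap(0,1]$, and pairs $\lambda_i,\bar\lambda_i$ as above for $i\ge1$. The components of $x^\dagger$ are $0$ at the eigenvalue zero, $1$ at the positive eigenvalues, and $2^{-i}$ at $\lambda_i$ and $\bar\lambda_i$.

We choose the pairs inductively. Let $F$ consist of the positive eigenvalues and the pairs of index less than $i$. Let $u_0$ be the part of $Ax^\dagger$ supported on $F$, and let $C_i$ be the constant of Proposition~\ref{prop:slow}. It depends only on earlier choices. Choose $\lambda_i$ with $|\lambda_i|\le1/i$ so that $\eta_i=\re\lambda_i$ is smaller than $1/C_i$ and than the real parts of the points of $F$, and so that
\begin{equation}\label{choice}
\frac{\delta_i}{2C_i\eta_i}\ge i,\qquad\text{where }\delta_i=\frac{2^{-i}|\lambda_i|}{2\tau}.
\end{equation}
The resulting operator is compact and normal, and $\mathcal F(A)\subset\Omega$.

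Let $b=Ax^\dagger+e$ with $e\in\mathcal N(A)$ and $\|e\|=\delta_i$. Then $v_0=b-u_0$ satisfies the hypotheses of Proposition~\ref{prop:slow} with $\eta=\eta_i$, and $2\tau\delta_i\le\|v_0\|\le1$. Suppose that the iteration stops during the $j$th cycle. Completing that cycle cannot increase the residual, so $(1-C_i\eta_i)^j\le1/2$. Hence $j\ge1/(2C_i\eta_i)$.

Write $x_*=Q(A)b$. By Proposition~\ref{prop:ritz}, $Q(0)$ is the sum of the traces of the operators $G$ of the $j$ cycles. By \eqref{disc}, $\re\ip{v}{Av}\ge\|Av\|^2$ for all $v$. So \eqref{G} shows that each of these traces has real part at least one. The component of $x_*-x^\dagger$ in $\mathcal N(A)$ is $Q(0)e$. Its norm is at least $j\delta_i$, which is at least $i$ by \eqref{choice}.
\end{proof}

\subsection{The general two-step scheme}

In \eqref{tstmr}, the two residuals used in a half step are not consecutive. The orthogonality \eqref{tri} is then lost, and the two directions can become parallel. It is shown in \cite[Sect.~2]{BBN} that such a breakdown is lucky: the method ends with the exact solution of the system. With noisy data, that solution can be arbitrarily far from $x^\dagger$.

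\begin{example}\label{ex}
Let $A=\operatorname{diag}(1,\frac12,\frac13,\dots)$ and $x^\dagger=(1,1,0,0,\dots)$. Let $e$ be $\delta$ times the $j$th unit vector, where $j\ge3$. Run the two-step recursion \eqref{tstmr} with $\tilde M=\hat M=I$. All residuals lie in a coordinate subspace of dimension three.

For $\delta=0$ the first two step lengths lie strictly between $1$ and $2$, so $r^{(0)}$, $r^{(\frac12)}$ and $r^{(1)}$ are nonzero. For small $\delta$, their norms are therefore bounded below uniformly in $j$, and the iteration does not stop at these iterates.

We have $r^{(1)}=p(A)r^{(0)}$ with $p$ of exact degree two. Such a polynomial cannot take the same value at three eigenvalues, so $r^{(0)}$ and $r^{(1)}$ are linearly independent. By the minimization conditions and the symmetry of $A$, both $r^{(\frac12)}$ and $r^{(\frac32)}$ are orthogonal to $Ar^{(0)}$ and $Ar^{(1)}$. Hence $r^{(\frac32)}=c\,r^{(\frac12)}$ for some scalar $c$.

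If the iteration is stopped at this half step, then $c=O(\delta)$. The $j$th component of the residual is then $O(\delta^2)$, and the error is at least $j(\delta-O(\delta^2))$. Otherwise the next half step has a lucky breakdown and returns $A^{-1}b$, whose error is $j\delta$. Since $j$ is arbitrary, the worst-case error is infinite for every small $\delta$. On the same operator, two-dimensional minimization over consecutive residuals is order optimal by Theorem~\ref{thm:main}.
\end{example}

\section{Conclusions}\label{sec5}

For well-posed systems, convergence of minimum residual methods with limited memory is guaranteed when zero lies outside the field of values. For ill-posed equations, a corner at zero takes over this role. It makes restarted GMRES and the window methods order optimal under the discrepancy principle, for every $\tau>1$ and without saturation. For GMRES with a fixed restart length, no closed convex set that contains zero and has interior points guarantees regularization unless it has such a corner. The same estimates prove the regularizing behavior of augmented TSTMR reported in \cite{BBN}, for the initial guess $[g;0]$ and with exact or inexact inner solves.

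Some questions remain open. The proof of Theorem~\ref{thm:ls} does not cover the start $[0;0]$. Theorem~\ref{thm:main} allows only preconditioners that are functions of $A$, so it does not cover the Hermitian and skew-Hermitian splitting of a nonnormal operator. Finally, we have not tried to optimize the constants, which grow quickly as $\theta\to\pi/2$, $\tau\to1$ or $\kappa\to\infty$.

\end{document}
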